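# A Projection Property for Norms of Linear Unimodal Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when symmetry and linear unimodality of a random vector restrict the distribution of its norm. For every real $p\ge2$, the $\ell_p$ norm maps the family with prescribed coordinate $p$-th moments onto all nonnegative distributions with the matching moment exactly when no coordinate contributes more than a fraction $1/(p+1)$ of the total. For a known covariance and a Euclidean loss, the condition is that the effective rank be at least three. The same threshold decides whether unimodality lowers worst-case value-at-risk and conditional value-at-risk. The proof rests on a new convolution theorem: scale mixtures of the density proportional to $e^{-|t|^p}$ are closed under independent sums if and only if $p\ge2$.

## 1 Introduction

A decision maker who knows only a few moments of an uncertain quantity must guard against implausible distributions, typically ones with two or three atoms. A common remedy is to assume unimodality. Yu, Li, Schuurmans and Szepesvári [1], extending a result of Popescu [2], showed how to use this assumption in any dimension: every linear projection between symmetric linear unimodal families with matching mean and covariance is surjective. For a linear loss, Gauss's inequality then cuts the worst-case tail probability of the symmetric family by a factor $4/9$.

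The theorem in [1] covers matrix projections, but its applications involve one linear loss at a time. Often the quantity of concern is instead the overall size of several deviations, measured by a norm. *If every linear loss is unimodal, what does this say about the norm?*

We show that the answer has a sharp threshold. For $\ell_p$ norms with $p\ge2$, once the moments are spread over effectively $p+1$ coordinates, linear unimodality says nothing: every distribution of the norm remains possible. Below the threshold, it improves Markov's inequality by a constant factor. We also show that, in dimension at most three, the only unit spheres carrying a symmetric linear unimodal distribution are the ellipsoids in $\mathbb R^3$.

The closest multivariate Gauss inequalities are those of Van Parys, Goulart and Kuhn [3]. They assume star unimodality or its $\alpha$-unimodal variants, which constrain the radial distribution directly. Linear unimodality does not. The classical example is the uniform distribution on the sphere in $\mathbb R^3$, whose projections are uniform by Archimedes' theorem. We construct a counterpart of this example for every $p\ge2$ and every admissible vector of moments.

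The construction requires the density proportional to $e^{-|t|^p}$ to be *weakly stable* [4], meaning that its scale mixtures are closed under convolution. This is immediate for $p=2$. For $p=\infty$ it is Wintner's theorem on symmetric unimodal distributions [5, Theorem 1.6], on which [1] relies. Other known weakly stable laws include the symmetric stable laws and the marginals of Euclidean spheres [6]. Eskenazis, Nayar and Tkocz [7, after Proposition 14] observed that the case $2<p<\infty$ would extend their sharp Khintchine inequality. To our knowledge that case has remained open, and we prove it here.

## 2 A Projection Property for Norms

Random variables are written in boldface, and $\overset d=$ denotes equality in distribution. The factors in a product representation are independent. Throughout, $\mathbf U$ is uniform on $[-1,1]$, $\boldsymbol\Theta$ is uniform on the unit sphere of $\mathbb R^3$, and $\mathbf G$ has density proportional to $e^{-|t|^p}$. Let $\mathcal M_p$ be the set of distributions of $\mathbf Z\mathbf G$ with $\mathbf Z\ge0$.

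**Definition 1** *A random vector $\mathbf r$ is **symmetric linear unimodal** (SU) if $x^T\mathbf r$ is symmetric and unimodal about $0$ for every $x$. By Khinchin's representation [5], this means that $x^T\mathbf r\overset d=\mathbf Z_x\mathbf U$ for some $\mathbf Z_x\ge0$.*

Mixtures of SU distributions are SU. For nonzero $\nu\in[0,\infty)^d$, let $(\nu;p)_{SU}$ be the family of SU distributions with $\mathbb E|\mathbf r_i|^p=\nu_i$ for all $i$, and put
$$M=\sum_i\nu_i,\qquad \rho=\frac{M}{\max_i\nu_i}.$$

**Theorem 1 (Norm Projection Property)** *Let $p\ge2$.*

*(a) If $\rho\ge p+1$, the map $\mathbf r\mapsto\|\mathbf r\|_p$ is **surjective**: every $\mathbf L\ge0$ with $\mathbb E\mathbf L^p=M$ equals $\|\mathbf r\|_p$ almost surely for some $\mathbf r\sim(\nu;p)_{SU}$, on a possibly enlarged probability space.*

*(b) If $\rho<p+1$, the map is not surjective. With $\delta=\frac1\rho-\frac1{p+1}$ and $\gamma=(\delta/2^{p+2})^{p+1}$, every $\mathbf r\sim(\nu;p)_{SU}$ satisfies*
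$$\Pr(\|\mathbf r\|_p\ge t)\le(1-\gamma)\frac M{t^p}\qquad\text{for all }t>0.\tag1$$

*In particular, the unit sphere of $\ell_p^d$ carries an SU distribution if and only if $d\ge p+1$.*

Part (a) uses the following result, which we assume for the moment.

**Theorem 2 (Convolution Property)** *For $p>0$, the set $\mathcal M_p$ is closed under convolution if and only if $p\ge2$.*

**Proof of Theorem 1:** (a) We adapt the standard Gamma representation of measures on $\ell_p$ spheres [8]. Discard the coordinates with $\nu_i=0$ and set $k_i=(1+1/p)\nu_i/M$. The hypothesis says exactly that $k_i\le1/p$ for all $i$. Take independent Gamma variables $\mathbf S_i$ with shapes $k_i$, attach independent fair signs, and define
$$\mathbf Y_i=\pm\mathbf S_i^{1/p},\qquad \mathbf S=\sum_i\mathbf S_i,\qquad \mathbf V=\mathbf Y/\mathbf S^{1/p}.$$
Then $\mathbf S$ is Gamma with shape $1+1/p$ and is independent of $\mathbf V$. Also $\|\mathbf V\|_p=1$ and $\mathbb E|\mathbf V_i|^p=\nu_i/M$.

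Recall that $\mathrm{Beta}(k,k'-k)\cdot\mathrm{Gamma}(k')\overset d=\mathrm{Gamma}(k)$ for $k<k'$, and that $|\mathbf G|^p\sim\mathrm{Gamma}(1/p)$. Hence each $\mathbf Y_i$ has its distribution in $\mathcal M_p$. Since $|\mathbf U|^p\sim\mathrm{Beta}(1/p,1)$, we also have $\mathbf G\overset d=\mathbf S^{1/p}\mathbf U$. For $x\ne0$, Theorem 2 therefore provides $\mathbf Z\ge0$ with
$$\mathbf S^{1/p}\,x^T\mathbf V=x^T\mathbf Y\overset d=\mathbf Z\mathbf G\overset d=\mathbf S^{1/p}\,\mathbf Z\mathbf U.$$
These variables have no atom at zero, so we may take logarithms of their absolute values. The characteristic function of $\log\mathbf S$ is $\Gamma(1+1/p+it)/\Gamma(1+1/p)$, which never vanishes, so the common factor can be cancelled. By symmetry, $x^T\mathbf V\overset d=\mathbf Z\mathbf U$. Thus $\mathbf V$ is SU. Taking $\mathbf V$ independent of $\mathbf L$, the vector $\mathbf r=\mathbf L\mathbf V$ is the required pre-image.

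(b) By scaling, take $t=1$. Let $\mathbf y=|\mathbf r_i|$, where $\nu_i$ is largest, and put
$$w=M-\Pr(\|\mathbf r\|_p\ge1)=\mathbb E\big[\|\mathbf r\|_p^p;\ \|\mathbf r\|_p<1\big]+\mathbb E(\|\mathbf r\|_p^p-1)_+.$$
For $0<\eta<1$, splitting according to whether $\|\mathbf r\|_p<1$ gives
$$\mathbb E[\mathbf y^p;\mathbf y\le\eta]\le w+\eta^pM,\qquad \Pr(\mathbf y>\eta)\le M+\frac w{\eta^p},\qquad \mathbb E[\mathbf y^p;\mathbf y>1+\eta]\le\frac{2w}\eta.$$
The density of $\mathbf y$ is nonincreasing on $(0,\infty)$. Chebyshev's integral inequality on an interval of length one yields
$$\mathbb E[\mathbf y^p;\ \eta<\mathbf y\le1+\eta]\le\Big(M+\frac w{\eta^p}\Big)\frac{(1+\eta)^{p+1}}{p+1}.$$
Adding the three parts of $\mathbb E\mathbf y^p=M/\rho$, we obtain $\delta\le2^{p+1}(\eta+\eta^{-p}w/M)$. The choice $\eta=\delta/2^{p+2}$ gives $w\ge\gamma M$, which is (1). In particular, the constant $\mathbf L=M^{1/p}$ has no pre-image.

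The last assertion follows because $\rho\le d$, with equality for equal moments. ∎

To establish Theorem 2 we need two lemmas. The first compares the gaps between $|\cdot|^p$ and one of its chords at two mirror-image points. For $|y|<1$ define
$$h_y(\eta)=\tfrac{1+y}2|1+\eta|^p+\tfrac{1-y}2|1-\eta|^p-|y+\eta|^p.$$
This function is positive by strict convexity, and $h_{-y}(\eta)=h_y(-\eta)$.

**Lemma 1** *Let $p\ge2$, $\beta=1+1/p$ and $0\le y<1$. Put $f(\eta)=h_y(\eta)$ and $g(\eta)=h_y(-\eta)$. Then for $\eta\ge0$,*
$$f\ge g,\qquad f'\ge0,\qquad -g'\le(g/f)^\beta f'.\tag2$$
*In particular, $f'+g'\ge0$.*

**Proof:** If $p=2$ then $f=g=1-y^2$, so assume $p>2$. The error formula for linear interpolation gives
$$h_y(\eta)=\int T(v)|v+\eta|^{p-2}dv,$$
where $T(v)=\frac{p(p-1)}2(1-|v-y|-vy)$ on $[-1,1]$ and $T=0$ elsewhere. This tent function peaks at $y$. For $v\ge0$ it satisfies $T(v)\ge T(-v)$ and $T(y-v)\ge T(y+v)$. Pairing $v$ with $-v$ proves $f\ge g$. Next,
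$$h_y'(\eta)=(p-2)\int_0^\infty\big[T(v-\eta)-T(-v-\eta)\big]v^{p-3}dv.$$
For $\eta,v\ge0$ we have $T(v-\eta)\ge T(-|v-\eta|)\ge T(-v-\eta)$, so $f'\ge0$. For $\eta\ge y$ we have $T(\eta-v)\ge T(y+|\eta-y-v|)\ge T(\eta+v)$, so $g'\ge0$ and (2) holds.

It remains to treat $0\le\eta<y$. Set $a=1+\eta$, $b=1-\eta$ and $\ell=1-y$, so that $a\ge b>\ell$. Write
$$\Delta_k(x)=x^k-(x-\ell)^k=k\int_{x-\ell}^xv^{k-1}dv,\qquad E=\tfrac\ell2(a^p-b^p).$$
Then $f=\Delta_p(a)-E$ and $g=\Delta_p(b)+E$. Differentiating the definition of $h_y$ gives
$$\frac{bf'}{pf}=-1+(1+y)\frac{\Delta_{p-1}(a)}f,\qquad-\frac{ag'}{pg}=-1+(1+y)\frac{\Delta_{p-1}(b)}g.\tag3$$

We claim that $f/\Delta_{p-1}(a)\le g/\Delta_{p-1}(b)$. With $Q=\Delta_p/\Delta_{p-1}$, the claim reads
$$Q(a)-Q(b)\le E\Big(\frac1{\Delta_{p-1}(a)}+\frac1{\Delta_{p-1}(b)}\Big).\tag4$$
By Cauchy–Schwarz, $\Delta_p\Delta_{p-2}/\Delta_{p-1}^2\ge p(p-2)/(p-1)^2$. Therefore
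$$Q'=p-(p-1)\frac{\Delta_p\Delta_{p-2}}{\Delta_{p-1}^2}\le\frac p{p-1},$$
and the left side of (4) is at most $p(a-b)/(p-1)$. For the right side, use $\Delta_{p-1}(x)\le(p-1)\ell x^{p-2}$ and write $a/b=e^t$ with $t\ge 0$. That side is at least
$$\frac{(a^p-b^p)(a^{2-p}+b^{2-p})}{2(p-1)}=\frac{ab\,[\sinh t+\sinh((p-1)t)]}{p-1}\ge\frac{p\,ab\sinh t}{p-1}=\frac{p(a-b)}{p-1},$$
where the last step uses $a+b=2$. This proves (4).

By (3) and the claim, $-g'/g\le(b/a)f'/f$. Finally, a termwise comparison gives
$$\frac f{a^p}=1-\frac\ell2+\frac\ell2\Big(\frac ba\Big)^p-\Big(1-\frac\ell a\Big)^p\le1-\frac\ell2+\frac\ell2\Big(\frac ab\Big)^p-\Big(1-\frac\ell b\Big)^p=\frac g{b^p}.$$
Thus $b/a\le(g/f)^{1/p}$, and (2) follows since $f'\ge0$. ∎

**Lemma 2** *Let $p\ge2$ and $P(u)=w_1|u|^p+w_2|u-1|^p$ with $w_1,w_2>0$. Then*
$$J(s)=\int_{\{P<s\}}(s-P(u))^{-1/p}\,du$$
*is finite and nondecreasing in $s$.*

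**Proof:** For $s\le\min P$ we have $J(s)=0$. For $s>\min P$, write $\{P\le s\}=[c-\ell,c+\ell]$. Since $P'\ne0$ at the endpoints, $J(s)$ is finite, and $c,\ell$ are continuously differentiable in $s$ with $\dot\ell>0$.

Put $\eta_1=c/\ell$ and $\eta_2=(1-c)/\ell$. The equation $P(c+\ell)=P(c-\ell)$ becomes
$$w_1\psi(\eta_1)=w_2\psi(\eta_2),\qquad\text{where }\psi(\eta)=|1+\eta|^p-|1-\eta|^p.$$
The function $\psi$ is odd with $\psi'>0$, and $\eta_1+\eta_2=1/\ell$ is positive with negative derivative. Hence $\eta_1,\eta_2>0$, and for some $\kappa=\kappa(s)>0$,
$$w_1\psi'(\eta_1)\dot\eta_1=w_2\psi'(\eta_2)\dot\eta_2=-\kappa.\tag5$$

Since $P=s$ at both endpoints,
$$s-P(c+\ell y)=\ell^p\big[w_1h_y(\eta_1)+w_2h_y(-\eta_2)\big].$$
Substitute $u=c+\ell y$ and pair $y$ with $-y$. With $f_i=f(\eta_i)$ and $g_i=g(\eta_i)$ as in Lemma 1, this gives
$$J(s)=\int_0^1\big(A^{-1/p}+B^{-1/p}\big)dy,\qquad A=w_1f_1+w_2g_2,\quad B=w_1g_1+w_2f_2.$$

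We show that the integrand is nondecreasing in $s$ for each $y$. Let $F_i=f'(\eta_i)/\psi'(\eta_i)$ and $H_i=g'(\eta_i)/\psi'(\eta_i)$. By (5), the derivative of the integrand is
$$\frac\kappa p\Big[\frac{F_1+H_2}{A^\beta}+\frac{F_2+H_1}{B^\beta}\Big].\tag6$$
If both numerators are nonnegative, we are done. Otherwise, by the symmetry of (6) in the two indices, assume $F_1+H_2<0$. Lemma 1 gives $F_2\ge-H_2>F_1\ge0$ and $H_1\ge-F_1$. Consequently
$$\frac{F_2+H_1}{-H_2-F_1}\ \ge\ \frac{F_2-F_1}{-H_2-F_1}\ \ge\ \frac{F_2}{-H_2}\ \ge\ \Big(\frac{f_2}{g_2}\Big)^\beta\ \ge\ \Big(\frac BA\Big)^\beta.$$
The third inequality is (2), and the fourth uses $g_1\le f_1$ and $g_2\le f_2$. So (6) is nonnegative in this case too. ∎

**Proof of Theorem 2:** Let $p\ge2$ and $a,b>0$, and let $\mathbf G'$ be an independent copy of $\mathbf G$. The density of $a\mathbf G+b\mathbf G'$ at $t\ne0$ is proportional to $|t|\int e^{-|t|^pP(u)}du$, where $P$ has weights $w_1=a^{-p}$ and $w_2=b^{-p}$. By Lemma 2, $J$ defines a nonnegative Stieltjes measure $dJ$ on $[\min P,\infty)$. Tonelli's theorem gives, for $\tau>0$,
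$$\int e^{-\tau s}dJ(s)=\tau\int_0^\infty e^{-\tau s}J(s)\,ds=\Gamma(1-1/p)\,\tau^{1/p}\int e^{-\tau P(u)}du.$$
Setting $\tau=|t|^p$ exhibits the density as a positive mixture of the functions $e^{-s|t|^p}$. Hence $a\mathbf G+b\mathbf G'$ has its distribution in $\mathcal M_p$. The mixing measure depends measurably on $(a,b)$, and the case $ab=0$ is trivial, so conditioning on the two scales proves closure.

Now let $p<2$. Any bounded continuous density $\phi$ in $\mathcal M_p$ is a positive mixture of the functions $e^{-s|t|^p}$, so $\phi(0)-\phi(t)\ge c|t|^p$ near zero for some $c>0$. But if $q$ is the density of $\mathbf G$ and $D_t=q-q(\cdot-t)$, then $\phi=q*q$ satisfies
$$\phi(0)-\phi(t)=\tfrac12\|D_t\|_2^2\le\tfrac12\|D_t\|_\infty\|D_t\|_1=O\big(|t|^{\min(p,1)+1}\big)=o(|t|^p).$$
So $q*q$ is not in $\mathcal M_p$. ∎

Theorem 2 also supplies the extension anticipated in [7]. For a unit vector $x$ and independent copies $\mathbf G_i$, we have $\sum_ix_i\mathbf G_i\overset d=\mathbf Z\mathbf G$ with $\mathbb E\mathbf Z^2=1$. The sharp moment inequality $\|\sum_ix_i\mathbf G_i\|_{L_s}\le\|\mathbf G\|_{L_s}$, proved there for $1\le s\le2$, therefore holds for all nonzero $s\in(-1,2]$ and all $p\ge2$.

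We now return to the families of [1]. Let $(\mu,\Sigma)_{SU}$ consist of the distributions of $\mathbf R$ with mean $\mu$ and covariance $\Sigma$ for which $\mathbf R-\mu$ is SU. For a matrix $X$, write $\Sigma_X=X^T\Sigma X$. Given a centered $\mathbf r$ with covariance $\Sigma_X$ and an independent $\mathbf N\sim\mathcal N(0,\Sigma)$, the construction of [1] is
$$\mathbf R=\mu+\Sigma X\Sigma_X^\dagger\mathbf r+(\mathbb I-\Sigma X\Sigma_X^\dagger X^T)\mathbf N,\tag7$$
where $\dagger$ denotes the pseudo-inverse. By [1, Theorems 1 and 2], this vector has mean $\mu$ and covariance $\Sigma$, satisfies $X^T(\mathbf R-\mu)=\mathbf r$, and belongs to $(\mu,\Sigma)_{SU}$ whenever $\mathbf r$ is SU.

**Corollary 1** *Let $\Sigma_X\ne0$. The map $\mathbf R\mapsto\|X^T(\mathbf R-\mu)\|_2$ from $(\mu,\Sigma)_{SU}$ to nonnegative distributions with second moment $\operatorname{tr}\Sigma_X$ is surjective if and only if*
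$$\operatorname{tr}\Sigma_X\ge3\lambda_{\max}(\Sigma_X).\tag8$$

**Proof:** Rotate so that $\Sigma_X=\operatorname{diag}(\nu)$ and apply Theorem 1 with $p=2$. The pre-image constructed there has uncorrelated coordinates, because its signs are independent. It therefore has covariance $\Sigma_X$ and can be lifted by (7). ∎

In low dimensions we can treat every norm. We first describe the planar case.

**Lemma 3** *If $\mathbf r$ is SU in $\mathbb R^2$, then $\|\mathbf r\|_2\overset d=\mathbf Z\sqrt{1-\mathbf U^2}$ for some $\mathbf Z\ge0$. Every such distribution arises from a rotation invariant SU vector.*

**Proof:** Apply an independent uniform rotation to $\mathbf r$. This preserves the norm and the SU property, and all projections onto unit vectors now have a common distribution $\mathbf Z\mathbf U$. By Archimedes' theorem, $\mathbf Z(\boldsymbol\Theta_1,\boldsymbol\Theta_2)$ has the same projections, and hence the same distribution. Its norm is $\mathbf Z(1-\boldsymbol\Theta_3^2)^{1/2}$. This vector is SU for every $\mathbf Z$, which gives the converse. ∎

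**Theorem 3 (Rigidity in Low Dimensions)** *The unit sphere of a norm on $\mathbb R^d$, $d\le3$, carries an SU distribution if and only if $d=3$ and the sphere is an ellipsoid. The distribution is then unique.*

The proof uses the Newtonian potential, as do recent converses of Archimedes' theorem for surface area [9; 10]. Here the measure is arbitrary and its projections are only assumed unimodal. Measures whose projections are all uniform were studied by Gardner [11].

**Proof:** The case $d=1$ is clear. For $d=2$, Lemma 3 shows that an SU vector has mass in every neighborhood of the origin. For $d=3$, an ellipsoid carries a linear image of $\boldsymbol\Theta$, which is SU.

Conversely, let $\mathbf r$ be SU on the boundary of a unit ball $K\subset\mathbb R^3$ with support function $h_K$. For small $\tau>0$, the points of $K$ at distance more than $\tau$ from $\partial K$ form an open convex neighborhood $\Omega_\tau$ of $0$. For $z\in\Omega_\tau$, Archimedes' theorem gives
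$$\int\Pr(|\theta^T\mathbf r-\theta^Tz|\le\tau)\,d\theta=\tau\,\mathbb E\|\mathbf r-z\|_2^{-1},$$
where $d\theta$ is the uniform probability measure on the sphere. The right side is harmonic in $z$. Each integrand on the left is largest at $z=0$, by symmetry and unimodality. By the maximum principle, both sides are constant. Hence, for almost every $\theta$,
$$\Pr(|\theta^T\mathbf r-\theta^Tz|\le\tau)=\Pr(|\theta^T\mathbf r|\le\tau)$$
for all small rational $\tau$ and all rational $z\in\Omega_\tau$.

Fix such a $\theta$, and let $\phi$ be the nonincreasing density of $\theta^T\mathbf r$ on $(0,\infty)$. Given $0<s<h_K(\theta)$, choose a rational interior point $z$ with $\theta^Tz>s$. For small $\tau$ we obtain $\Pr(|\theta^T\mathbf r|\le\tau)\le2\tau\phi(s)$. Thus there is no atom at zero, and $\phi(0+)\le\phi(s)$. So $\theta^T\mathbf r$ is uniform on $[-h_K(\theta),h_K(\theta)]$.

It follows that $h_K(\theta)^2=3\theta^T\operatorname{Cov}(\mathbf r)\theta$ almost everywhere, and by continuity everywhere. Hence $K$ is an ellipsoid. The projections just found determine the characteristic function of $\mathbf r$, which gives uniqueness. ∎

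In particular, Theorem 1(a) fails for every $1\le p<2$. With $d=3$ and equal moments we have $\rho>p+1$, yet a constant norm is impossible.

## 3 Application to Worst-case Value-at-risk

For $\epsilon\in(0,1)$, the *worst-case $\epsilon$-VaR* of a loss $\mathbf L$ is the infimum of those $\alpha$ for which $\Pr(\mathbf L>\alpha)\le\epsilon$ throughout the family. If $\mathbf L\ge0$ and $\mathbb E\mathbf L^p=M$, Markov's inequality bounds it by $(M/\epsilon)^{1/p}$ without any shape assumption.

**Proposition 1** *For $p\ge2$, the worst-case $\epsilon$-VaR of $\|\mathbf r\|_p$ over $(\nu;p)_{SU}$ equals $(M/\epsilon)^{1/p}$ if and only if $\rho\ge p+1$.*

*For $\Sigma_X\neq 0$, write the worst-case $\epsilon$-VaR of $\|X^T(\mathbf R-\mu)\|_2$ over $(\mu,\Sigma)_{SU}$ as $\sqrt{c\operatorname{tr}\Sigma_X/\epsilon}$. Then*

- *$c=4/9$ if $\Sigma_X$ has rank one and $\epsilon<1/3$;*
- *$c\le1/\sqrt3$ if $\Sigma_X$ has rank two, with equality if its nonzero eigenvalues agree and $\epsilon<1/\sqrt3$;*
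- *$c=1$ if and only if (8) holds.*

The rank one case is Gauss's inequality and is included for comparison.

**Proof:** Suppose $\rho\ge p+1$ and $M^{1/p}<t<(M/\epsilon)^{1/p}$. Theorem 1(a) realizes a norm with values in $\{0,t\}$ that equals $t$ with probability $M/t^p>\epsilon$. Letting $t$ increase shows that Markov's bound is exact. If $\rho<p+1$, then (1) lowers it by the factor $(1-\gamma)^{1/p}$. The same argument, with Corollary 1, gives the last item.

For the other two items put $M=\operatorname{tr}\Sigma_X$. In rank two, Lemma 3 applies with $\mathbb E\mathbf Z^2=3M/2$. Since $u\sqrt{1-u}\le2/(3\sqrt3)$ on $[0,1]$,
$$\Pr(\mathbf L>t)=\mathbb E\sqrt{(1-t^2/\mathbf Z^2)_+}\le\frac{2\,\mathbb E\mathbf Z^2}{3\sqrt3\,t^2}=\frac M{\sqrt3\,t^2}.$$
Equality holds for $\mathbf Z\in\{0,t\sqrt{3/2}\}$, which is feasible when the eigenvalues agree and $t^2\ge M$. In rank one, $\mathbf L\overset d=\mathbf Z|\mathbf U|$ with $\mathbb E\mathbf Z^2=3M$, and $\mathbb E(1-t/\mathbf Z)_+\le4M/(9t^2)$. Equality holds for $\mathbf Z\in\{0,3t/2\}$, which is feasible when $t^2\ge4M/3$. In both cases, lift the extremal distribution by (7) and solve for $t$. ∎

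**Confidence ellipsoids:** Let $\mathbf R\in\mathbb R^m$, $\Sigma\succ0$ and $\epsilon<1/3$. The smallest squared Mahalanobis radius that guarantees coverage $1-\epsilon$ over $(\mu,\Sigma)_{SU}$ is $c_m\,m/\epsilon$, where $c_1=4/9$, $c_2=1/\sqrt3$, and $c_m=1$ for all $m\ge3$.

**Chance constrained design:** Suppose $X$ must be chosen so that $\|X^T(\mathbf R-\mu)\|_2\le\alpha$ with probability at least $1-\epsilon$ throughout $(\mu,\Sigma)_{SU}$. An example is a limit on the joint fluctuation of several portfolios. The convex constraint $\operatorname{tr}(X^T\Sigma X)\le\epsilon\alpha^2$ is always sufficient. It is also necessary at every $X$ satisfying (8).

## 4 Application to Worst-case *Conditional* Value-at-risk

The $\epsilon$-CVaR of a loss is the average of its quantile function over $(1-\epsilon,1)$. For linear losses and small $\epsilon$, worst-case VaR and CVaR agree in the general and symmetric families, but separate once unimodality is imposed [1]. For norms above the threshold, they agree again.

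**Proposition 2** *Let $p\ge2$. If $\rho\ge p+1$, the worst-case $\epsilon$-CVaR of $\|\mathbf r\|_p$ over $(\nu;p)_{SU}$ equals $(M/\epsilon)^{1/p}$ and is attained. Otherwise it is at most $C(M/\epsilon)^{1/p}$, where $C<1$ depends only on $p$ and $\rho$. The same holds for $\|X^T(\mathbf R-\mu)\|_2$ over $(\mu,\Sigma)_{SU}$, with $p=2$ and $\nu$ the spectrum of $\Sigma_X$.*

**Proof:** Let $t=(M/\epsilon)^{1/p}$. For $0<u<1$, let $t\,q(u)$ be the quantile of the loss $\mathbf L$ at level $1-\epsilon u$. The CVaR is $t\int_0^1q$, and $\int_0^1q^p\le1$, so the CVaR is at most $t$. Equality holds when $\mathbf L$ equals $t$ with probability $\epsilon$ and vanishes otherwise. Above the threshold, Theorem 1 and Corollary 1 realize this loss.

Below the threshold, define $\eta$ by $(1-\eta)^p=1-\gamma/2$. By (1),
$$\Pr(\mathbf L\ge(1-\eta)t)\le\epsilon\,\frac{1-\gamma}{1-\gamma/2}\le\epsilon(1-\gamma/2).$$
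Thus $q\le1-\eta$ on a set of measure at least $\gamma/2$. Since $\int q^2\le1$,
$$\frac{\eta^2\gamma}2\le\int_0^1(1-q)^2\le2\Big(1-\int_0^1q\Big).$$
We may therefore take $C=1-\eta^2\gamma/4$. ∎

## 5 Concluding Remarks

For $\ell_p$ losses with $p\ge2$, the single condition $\rho\ge p+1$ decides whether linear unimodality leaves the distribution of the loss unrestricted, and whether it leaves worst-case VaR and CVaR unchanged. Above this threshold, a modeler who wants a less conservative bound needs a different assumption, such as the radial ones of [3].

Two questions remain open. The constant $\gamma$ in (1) is not optimized, and below the threshold we have found the exact worst-case VaR only for Euclidean losses of rank one, or of rank two with equal eigenvalues. For $1\le p<2$, Theorem 3 shows that the criterion must take a different form, and we do not know what it is.
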